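# Metric Entropy of Solution Sets: The Sharp Exponent for Lipschitz Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Bölcskei compare governing equations by the Hausdorff distance between their solution sets. For linear and scalar Lipschitz ODEs, they deduce the metric entropy of the equations from that of the right-hand sides. We determine how far this correspondence extends to Lipschitz differential inclusions, which include control systems. In dimension $d\ge2$, the right-hand sides have metric entropy of order $\epsilon^{-(3d-1)/2}$. We prove that the solution sets have metric entropy $\epsilon^{-(3d-2)/2}$, up to logarithmic factors. The correspondence therefore fails by exactly half a power of $\epsilon$ in every such dimension. In the plane we prove the stronger lower bound $\epsilon^{-2}\log(1/\epsilon)$, so the logarithmic factors cannot be removed in general. The upper bound requires no curvature, controllability, or nonvanishing assumption.

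## 1 Introduction

Pan and Bölcskei [1] measure the distance between two equations by the Hausdorff distance between their solution sets. They bound it from above and below in terms of the distance between the right-hand sides. They conclude that a class of equations has the same metric entropy as its right-hand sides: up to constants for linear ODEs, and up to a constant factor in the exponent for scalar Lipschitz ODEs [1, Theorems 5.1 and 5.2].

They also point out that their distance does not require unique solutions. For Lipschitz ODEs this freedom is unused, since Grönwall's inequality makes the distance equivalent to the uniform distance between flows. It becomes essential for Lipschitz *differential inclusions*
$$\dot x\in F(x),$$
which describe systems driven by unrecorded controls or disturbances. How much information about $F$ does the solution set retain at accuracy $\epsilon$?

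The identification bounds of [1] extend to inclusions (Theorem 4.1), but they only place the entropy exponent between $(3d-1)/4$ and $(3d-1)/2$. Our main result, Theorem 5.1, shows that neither endpoint is correct. The exponent is
$$\frac{3d-2}{2}\qquad\text{for every }d\ge2.$$
Thus, up to logarithms, the solution set retains a fraction $\sqrt\epsilon$ of the bits needed to specify $F$ to the same accuracy. Table 1 collects the bounds.

| Class | Lower bound | Upper bound |
|---|---|---|
| Right-hand sides, uniform distance | $\epsilon^{-(3d-1)/2}$ | $\epsilon^{-(3d-1)/2}$ |
| Solution sets, by the argument of [1] | $\epsilon^{-(3d-1)/4}$ | $\epsilon^{-(3d-1)/2}$ |
| Solution sets, $d\ge3$ (Theorem 5.1) | $\epsilon^{-(3d-2)/2}$ | $\epsilon^{-(3d-2)/2}\log^{6d+4}(1/\epsilon)$ |
| Solution sets, $d=2$ (Theorem 5.1) | $\epsilon^{-2}\log(1/\epsilon)$ | $\epsilon^{-2}\log^{16}(1/\epsilon)$ |

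*Table 1: Metric entropy of Lipschitz differential inclusions, up to constants.*

*Organization of the paper.* Section 2 discusses earlier work, and Section 3 defines the class and the distance. Section 4 extends the identification bounds. Section 5 contains the entropy results and the lower-bound constructions. Appendix A states the classical results we use, and Appendix B proves the upper bound.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $B_r$ for the closed ball of radius $r$ about $0$, and $\operatorname{haus}$ for the Hausdorff distance in $\mathbb R^d$. The support function of a compact set $V$ is $H(V,p)=\max_{v\in V}p\cdot v$. Logarithms are to base $2$, and a *dyadic* number is an integer power of $2$.

For a pseudometric $\rho$ on $\mathcal F$, $N(\epsilon;\mathcal F,\rho)$ is the least number of $\epsilon$-balls covering $\mathcal F$. Its logarithm is the *metric entropy*. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the parameters $d,L,K,D,T$ fixed below. Entropy estimates are asserted for all sufficiently small $\epsilon$.

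## 2 Related literature

The closest work is [1], from which we take the distance, the entropy question, and the argument of Section 4. Other related results concern three kinds of objects.

- *Classes of single-valued systems.* Metric entropy, in the sense of Kolmogorov and Tikhomirov [2], has been estimated for linear input–output systems [3] and for the pooled solutions of a class of ODEs [4]. Statistical lower bounds for learning vector fields appear in [5].
- *Solutions of one equation.* Examples are the solutions of a fixed Hamilton–Jacobi equation [6] and the attractor of a fixed evolution inclusion [7]. In our problem the equation varies, and each solution set is one point of the space being covered.
- *Convex sets.* Their entropy and approximation by polytopes were studied by Dudley [8], Bronshtein [9], and Bronshtein and Ivanov [10]. This accounts for the first row of Table 1.

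We know of no earlier determination of the entropy exponent for the solution sets of Lipschitz inclusions.

Several ingredients of our proofs have precedents. Perturbing separated caps of a ball is the classical device of [8, 9]. Euler approximation of solution sets is treated in [13]. Lemma B.2 is a quantitative relative of Olech's principle that an extreme point of a reachable set determines the trajectory leading to it [14]. The passage from one direction at a time to simultaneous tracking is in the spirit of Blackwell's approachability theorem [15]. Libraries of short trajectories are common in motion planning [16], and routing long paths through sparse sets of points is used for road networks [17].

## 3 Problem Setup

### 3.1 Classes of differential inclusions

Fix $d\ge2$ and $L,K,D,T>0$.

**Definition 3.1.** The class $\mathcal F$ consists of all maps $F$ from $\mathbb R^d$ to the nonempty compact convex subsets of $\mathbb R^d$ such that
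$$F(0)\subset B_K,\qquad \operatorname{haus}(F(x),F(y))\le L|x-y|\quad\text{for all }x,y.$$

The single-valued members of $\mathcal F$ are exactly the first-order Lipschitz vector fields of [1]. Convexity is not a restriction for our question (Remark 5.1).

### 3.2 Hausdorff distance for differential inclusions

**Definition 3.2.** The *solution set* $\mathcal B(F)$ consists of the absolutely continuous curves $x:[0,T]\to\mathbb R^d$ with $x(0)\in B_D$ and $\dot x\in F(x)$ almost everywhere. For $F,G\in\mathcal F$, set
$$d_H(F,G)=\max\Big\{\sup_{x\in\mathcal B(F)}\inf_{y\in\mathcal B(G)}\|x-y\|_\infty,\ \sup_{y\in\mathcal B(G)}\inf_{x\in\mathcal B(F)}\|x-y\|_\infty\Big\}$$
and
$$\Delta_r(F,G)=\max_{x\in B_r}\operatorname{haus}(F(x),G(x)).$$

By Grönwall's inequality, all solutions stay in $B_{\widehat D}$, where $\widehat D=(D+KT)e^{LT}$. Composing $F$ with the projection onto this ball gives a member of $\mathcal F$ with the same solution set and the same values on the ball. We may therefore assume that all values of $F$ lie in $B_{K+L\widehat D}$. By Lemma A.1, every solution extends to any longer time interval.

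## 4 Identification results for differential inclusions

The two-sided estimate of [1, Theorem 4.2] holds for inclusions as well.

**Theorem 4.1.** For all $F,G\in\mathcal F$,
$$c\,\Delta_D(F,G)^2\le d_H(F,G)\le Te^{LT}\Delta_{\widehat D}(F,G).$$

*Proof.* The upper bound follows from Lemma A.1.

For the lower bound, let $\Delta=\Delta_D(F,G)$, and note that $\Delta\le C$. After exchanging $F$ and $G$ if necessary, there are $x_0\in B_D$, $v\in F(x_0)$, and a unit vector $p$ with $p\cdot v=H(G(x_0),p)+\Delta$.

Fix $t\le T$. Lemma A.1, applied on $[0,t]$ to the line $u\mapsto x_0+uv$, gives $x\in\mathcal B(F)$ with $x(0)=x_0$ and $|x(t)-x_0-tv|\le Ct^2$. If $y\in\mathcal B(G)$ and $\rho=\|x-y\|_\infty$, then $p\cdot\dot y\le H(G(x_0),p)+L\rho+Ct$ on $[0,t]$. Hence
$$2\rho\ge\int_0^t p\cdot(\dot x-\dot y)\ge t\Delta-Lt\rho-Ct^2.$$
Now take $t$ to be a small constant multiple of $\Delta$. ∎

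## 5 Complexity in learning differential inclusions

A model class that approximates every solution set to within $\epsilon$, as the training step in [1, Lemma 5.3] requires, needs at least $\log N(2\epsilon;\mathcal F,d_H)$ bits to index its members. We estimate this number from both sides.

To see where the exponent comes from, suppose that $F(x)$ is close to a ball. At accuracy $\epsilon$ it has about $\epsilon^{-(d-1)/2}$ independent caps, each of diameter $\sqrt\epsilon$. A solution whose velocity stays in one cap needs time $\sqrt\epsilon$ to move sideways by $\epsilon$. This suggests one bit for each cap and each tube of width $\epsilon$ and length $\sqrt\epsilon$, for a total of
$$\epsilon^{-(d-1)/2}\cdot\epsilon^{-(d-1)}\cdot\epsilon^{-1/2}=\epsilon^{-(3d-2)/2}.$$

### 5.1 Upper bound

**Lemma 5.1 (Upper bound).**
$$\log N(\epsilon;\mathcal F,d_H)\lesssim\epsilon^{-(3d-2)/2}\log^{6d+4}(1/\epsilon).$$

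*Proof.* See Appendix B. ∎

The tube count alone does not prove this. Flat faces allow solutions to steer quickly, speeds can be arbitrarily small, and optimal trajectories need not be nearly straight. The proof assigns a time scale to each position and direction. A short time scale forces a wide cap, and wide caps can be found in a few hyperplane sections of a convex set. The number of sections is balanced against the number of positions at which they must be stored.

### 5.2 Lower bounds

**Lemma 5.2 (Lower bound).** We have $\log N(\epsilon;\mathcal F,d_H)\gtrsim\epsilon^{-(3d-2)/2}$. If $d=2$, then $\log N(\epsilon;\mathcal F,d_H)\gtrsim\epsilon^{-2}\log(1/\epsilon)$.

Both bounds come from one scheme. Rescale time and space so that $L=1$ and $K=2$, and let $\delta>0$ be small. Consider finitely many segments $S_j=[v_j-w_j,v_j+w_j]\subset B_{3/2}$, with $|v_j|\le1$, and unit vectors $p_j\perp w_j$ such that
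$$H(S_i,p_j)\le p_j\cdot v_j-\delta\qquad(i\ne j).\tag{1}$$
Given $1$-Lipschitz functions $g_j$ with $|g_j|\le\delta/2$, define
$$F_g(x)=\operatorname{conv}\bigcup_j\big(S_j+g_j(x)p_j\big).$$
Then $F_g\in\mathcal F$, and (1) gives
$$H(F_g(x),p_j)=p_j\cdot v_j+g_j(x).\tag{2}$$

For each $j$ we choose a time $\theta_j\le\sqrt\delta$ and a parallelepiped $Q_j$, called a *block*, which has $2\theta_jv_j$ as an edge vector. The block is divided into two halves $Q_j^\pm$. Put
$$\psi_j=\pm\min\{\operatorname{dist}(\cdot,\partial Q_j^\pm),\delta/2\}\ \text{ on }Q_j^\pm,\qquad\psi_j=0\ \text{ elsewhere}.$$
The *route* $\gamma_j^\pm$ starts at $0$, moves with velocity $v_j\pm w_j$ for time $\theta_j$, and then with velocity $v_j\mp w_j$ for time $\theta_j$. Both routes end at $2\theta_jv_j$. We require that they stay in $Q_j$ and satisfy
$$\pm\int_0^{2\theta_j}\psi_j(\gamma_j^\pm(t))\,dt\ge\frac{\theta_j\delta}{8}.\tag{3}$$

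**Example 5.1 (Steering sideways).** Take $\asymp\delta^{-(d-1)/2}$ unit vectors $p_j$ at mutual distances at least $3\sqrt\delta$. Let $v_j=p_j$, and let $w_j\perp p_j$ have length $\sqrt\delta$. With $r=|p_i-p_j|$,
$$H(S_i,p_j)\le1-r^2/2+r\sqrt\delta\le1-\delta,$$
which is (1).

Use orthonormal coordinates $y_1,\dots,y_d$ whose first two axes point along $v_j$ and $w_j$. Set
$$\theta_j=\sqrt\delta,\qquad Q_j=[0,2\sqrt\delta]\times[-2\delta,2\delta]^{d-1},\qquad Q_j^\pm=Q_j\cap\{\pm y_2\ge0\}.$$
The route $\gamma_j^\pm$ stays in $Q_j^\pm$, and $\psi_j=\pm\delta/2$ along its middle half. This proves (3). Moreover,
$$\sum_j\frac1{\operatorname{vol}Q_j}\asymp\delta^{-(3d-2)/2}.$$

**Example 5.2 (Changing speed in the plane).** Let $d=2$ and $P_m=(2^{-m},-3m\delta)$. For $1\le j\le\frac14\log(1/\delta)$, set $v_j-w_j=P_{2j}$ and $v_j+w_j=P_{2j-1}$. Let $p_j$ be the upward unit normal of $S_j$.

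The line through $S_j$ has slope at most $3\sqrt\delta$. For an integer $r\notin\{0,-1\}$, the point $P_{2j+r}$ lies below this line at vertical distance $3\delta(2^{-r}+r-1)\ge3\delta/2$. This gives (1).

With $e_2=(0,1)$, set
$$\theta_j=4^j\delta,\qquad Q_j=\{y_1v_j+y_2e_2:\ 0\le y_1\le2\theta_j,\ |y_2|\le2\delta\},$$
and let $Q_j^\pm$ be the half on which $\pm(y_1-\theta_j)\ge0$. The block has horizontal width $3\delta$, and its top and bottom have slope $o(1)$, uniformly in $j$.

We have $w_j=v_j/3+O(\delta\log(1/\delta))e_2$. Along both routes, therefore, $|y_2|=o(\delta)$, and $y_1$ increases at the rates $4/3$ and $2/3$. In this strip $\psi_j$ depends only on $y_1$. It is odd about $\theta_j$ and equals $\delta/2$ on $[4\theta_j/3,5\theta_j/3]$. Hence
$$\int_0^{2\theta_j}\psi_j(\gamma_j^+)\,dt=\frac34\int_0^{4\theta_j/3}\psi_j\,dy_1+\frac32\int_{4\theta_j/3}^{2\theta_j}\psi_j\,dy_1=\frac34\int_{4\theta_j/3}^{2\theta_j}\psi_j\,dy_1\ge\frac{\theta_j\delta}8.$$
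The other route is symmetric, so (3) holds. Here
$$\sum_j\frac1{\operatorname{vol}Q_j}\asymp\delta^{-2}\log(1/\delta).$$

*Proof of Lemma 5.2.* Use either example, and put $t_*=\min\{T,D/4,1/128\}$. A *$j$-chain* consists of $\lfloor t_*/(2\theta_j)\rfloor$ consecutive translates of $Q_j$ with step $2\theta_jv_j$. It is a parallelepiped of diameter at most $2t_*$. For each $j$, tile space by $j$-chains and keep those contained in $B_D$. They cover $B_{D/2}$, so the total number $M$ of retained blocks satisfies
$$M\gtrsim\sum_j1/\operatorname{vol}Q_j.$$

Assign a sign to each retained block, and let $g_j$ be the corresponding signed sum of translates of $\psi_j$. It is $1$-Lipschitz and bounded by $\delta/2$. By Lemma A.4, there are at least $2^{M/8}$ assignments such that any two differ on at least $M/8$ blocks.

Let $g,g'$ come from two of these assignments. On some $j$-chain their signs differ on at least one eighth of the blocks. Let $\gamma$ traverse this chain, taking in each block the route with the sign used by $g$. Its duration $t$ lies in $[t_*/2,t_*]$, and (3) gives
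$$\int_0^t(g_j-g_j')(\gamma)\ge t\delta/64.$$

The solution of $\dot x=\dot\gamma+g_j(x)p_j$ with $x(0)=\gamma(0)$ extends to a member of $\mathcal B(F_g)$. It satisfies $|x-\gamma|\le t\delta/2$ on $[0,t]$. For any $y\in\mathcal B(F_{g'})$, with $\rho=\|x-y\|_\infty$, equation (2) yields
$$2\rho\ge\int_0^tp_j\cdot(\dot x-\dot y)\ge\int_0^t\big(g_j(x)-g_j'(y)\big)\ge\frac{t\delta}{64}-t^2\delta-t\rho.$$
Thus $d_H(F_g,F_{g'})\ge t_*\delta/768$. With $\delta=2000\epsilon/t_*$, no $\epsilon$-ball contains two of these inclusions. So $\log N\ge M/8$, and the two examples give the two claims. ∎

### 5.3 Metric entropy of solution sets and of right-hand sides

Together, the two lemmas determine the exponent.

**Theorem 5.1.** For every $d\ge2$,
$$\epsilon^{-(3d-2)/2}\lesssim\log N(\epsilon;\mathcal F,d_H)\lesssim\epsilon^{-(3d-2)/2}\log^{6d+4}(1/\epsilon).$$
For $d=2$, the lower bound improves to $\epsilon^{-2}\log(1/\epsilon)$. In contrast, for $r\in\{D,\widehat D\}$,
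$$\log N(\epsilon;\mathcal F,\Delta_r)\asymp\epsilon^{-(3d-1)/2}.$$

*Proof.* Only the last assertion remains. For its upper bound, take an $\epsilon$-net of $B_r$ with $\lesssim\epsilon^{-d}$ points. At each point, specify $F$ to accuracy $\epsilon$ with $\lesssim\epsilon^{-(d-1)/2}$ bits, using Lemma A.3(b). Maps with the same description satisfy $\Delta_r\lesssim\epsilon$.

For the lower bound, use the segments of Example 5.1. Take $\asymp\delta^{-d}$ disjoint cubes $Q\subset B_r$ of side $\delta$. On each cube set $g_j=\pm\operatorname{dist}(\cdot,\partial Q)$, and set $g_j=0$ elsewhere. There are $\asymp\delta^{-(3d-1)/2}$ free signs. By (2), different choices are at $\Delta_r$-distance at least $\delta$. ∎

**Remark 5.1.** By Lemma A.2, convexifying the values of $F$ does not change $d_H$. The bounds for $d_H$ therefore also hold without convexity. They apply to control systems $\dot x=f(x,u)$, $u\in U$, with arbitrary compact velocity sets $f(x,U)$, provided each $f(\cdot,u)$ is $L$-Lipschitz and $|f(0,u)|\le K$. Our examples are the convexifications of such systems with finitely many vector fields, namely $v_j\pm w_j+g_j(x)p_j$.

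**Remark 5.2.** Lipschitz ODEs have entropy $\lesssim\epsilon^{-d}$, by [1, Theorem 4.2] and [2]. Allowing controls raises this by a power of $1/\epsilon$ when $d\ge3$. In the plane the entropy exceeds $\epsilon^{-2}$ by an unbounded but only polylogarithmic factor. We do not determine the exact power of the logarithm.

## Appendix A: Classical results

**Lemma A.1 (Filippov [11]; [12, Section 2.4]).** Let $F$ be $L$-Lipschitz with nonempty compact values. Suppose $y$ is absolutely continuous on $[0,t]$ and $\operatorname{dist}(\dot y,F(y))\le\eta$ almost everywhere. Then $\dot x\in F(x)$ has a solution with $x(0)=y(0)$ and $\|x-y\|_\infty\le\eta te^{Lt}$.

**Lemma A.2 (Filippov–Ważewski; [12, Section 2.4]).** For such an $F$, every solution of $\dot x\in\operatorname{conv}F(x)$ on a compact interval is a uniform limit of solutions of $\dot x\in F(x)$ with the same initial value.

**Lemma A.3.** Let $0<\delta\le1$.

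(a) (Bronshtein–Ivanov [10].) Every nonempty compact convex subset of the unit ball of $\mathbb R^n$ contains at most $C_n\delta^{-(n-1)/2}$ points whose convex hull approximates it within Hausdorff distance $\delta$. For $n=1$, the endpoints suffice.

(b) (Bronshtein [9].) For $n\ge2$, the family of these sets has $\delta$-entropy at most $C_n\delta^{-(n-1)/2}$ in the Hausdorff distance.

**Lemma A.4 (Varshamov–Gilbert; [18, Lemma 2.9]).** For $M\ge8$, there are at least $2^{M/8}$ vectors in $\{\pm1\}^M$ with pairwise Hamming distance at least $M/8$.

## Appendix B: Proof of Lemma 5.1

### B.1 Normalization and discrete paths

After the reduction in Section 3.2, rescale time and space so that $L=1/100$ and all values of $F$ lie in $B_{1/2}$. Enlarging $T$ can only increase $d_H$, so assume that $T$ is an integer. For a large integer $k$, put
$$\epsilon=2^{-k},\qquad h=\epsilon^2,\qquad A=100k,\qquad R=D+T+2.$$

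We will assign to each $F$ a code of $\lesssim k^8\epsilon^{-(3d-2)/2}$ bits such that equal codes imply $d_H\lesssim k^4\epsilon$. Choosing one inclusion per code gives
$$\log N(Ck^42^{-k};\mathcal F,d_H)\lesssim k^8\,2^{k(3d-2)/2}.$$
This implies Lemma 5.1, because $8+4(3d-2)/2=6d+4$.

Until the last step of the proof, all times belong to $h\mathbb Z$. For sequences indexed by such times, write
$$\dot y(t)=\frac{y(t+h)-y(t)}h,\qquad\int_a^bv=h\sum_{a\le t<b}v(t).$$
An *$F$-path*, or simply a *path*, is a sequence with $\dot\gamma(t)\in F(\gamma(t))$. If it starts at time $a$, its *increments* are the vectors $\gamma(a+u)-\gamma(a)$.

**Lemma B.1.** Suppose $\operatorname{dist}(\dot y(t),F(y(t)))\le\eta$ for $a\le t<b$. For every $x$ there is a path $\gamma$ with $\gamma(a)=x$ and
$$|\dot\gamma(t)-\dot y(t)|\le e^{L(b-a)}\big(\eta+L|x-y(a)|\big).$$

*Proof.* At each step, take the point of $F(\gamma(t))$ nearest to $\dot y(t)$. Its distance from $\dot y(t)$ is at most $m(t)=\eta+L|\gamma(t)-y(t)|$. Hence $m(t+h)\le(1+Lh)m(t)$. ∎

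When $y$ is itself a path of duration at most $2$, we call $\gamma$ its *shadow from $x$*. Their velocities differ by at most $2L|x-y(a)|$.

Let $V_t(x)$ be the convex hull of the mean velocities $(\gamma(t)-x)/t$ of all paths with $\gamma(0)=x$. It is compact, $V_h(x)=F(x)$, and shadows give
$$\operatorname{haus}(V_t(x),V_t(x'))\le2L|x-x'|\qquad(0<t\le2).\tag{4}$$

### B.2 Tight paths

For a compact convex set $V$ and a unit vector $p$, the *$p$-cap* of $V$ is
$$\{v\in V:\ p\cdot v\ge H(V,p)-\epsilon\}.$$
If this cap has diameter at most $\epsilon/\tau$, and $v_*$ maximizes $p\cdot v$ on $V$, then
$$\tau|v-v_*|\le\epsilon+p\cdot(v_*-v)\qquad(v\in V).\tag{5}$$
Indeed, the cap contains $v_*+\alpha(v-v_*)$ for $\alpha=\epsilon/(\epsilon+p\cdot(v_*-v))$.

Define $\tau(x,p)$ to be the largest dyadic $\tau\in[\epsilon,1]$ for which the $p$-caps of both $F(x)$ and $V_\tau(x)$ have diameter at most $\epsilon/\tau$. The value $\tau=\epsilon$ always qualifies.

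For each $(x,p)$, with $\tau=\tau(x,p)$, fix:

- a path $\Gamma$ on $[0,\tau]$ from $x$ that maximizes $p\cdot\Gamma(\tau)$;
- a maximizer $v_0$ of $p\cdot v$ on $F(x)$;
- the dyadic number $s\in[\epsilon/\tau,1]$ with $s\le|v_0|+\epsilon/\tau<2s$.

The *lag* of a path $\gamma$ from $x$ is
$$\lambda_\gamma(t)=\frac{p\cdot(\Gamma(t)-\gamma(t))}\tau.$$

**Lemma B.2.** For every path $\gamma$ on $[0,t]$ from $x$, and $0\le u\le t\le\tau$:

(a) $\lambda_\gamma(t)\ge-\epsilon$;

(b) $\lambda_\gamma(u)\le\lambda_\gamma(t)+\epsilon+2L\frac{t-u}\tau|\gamma(u)-\Gamma(u)|$;

(c) $|\gamma(u)-\Gamma(u)|\le8\epsilon+4\lambda_\gamma(t)$.

*Proof.* Write $e=\gamma-\Gamma$. Follow $\gamma$ until time $t$, and then the shadow of the rest of $\Gamma$. This path ends at $\Gamma(\tau)+w$, where $|w-e(t)|\le2L\tau|e(t)|$. Applying (5) to $V_\tau(x)$ gives $|w|\le\epsilon-p\cdot w/\tau$. Therefore $(1-4L)|e(t)|\le\epsilon+\lambda_\gamma(t)$. This proves (a) and
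$$|e(t)|\le2\epsilon+2\lambda_\gamma(t).\tag{6}$$

Next follow $\Gamma$ until time $u$, and then the shadow of $\gamma|_{[u,t]}$. The lag of this path at time $t$ is at most
$$\lambda_\gamma(t)-\lambda_\gamma(u)+2L\tfrac{t-u}\tau|e(u)|.$$
By (a) that lag is at least $-\epsilon$, which proves (b). Finally, (6) at time $u$ and (b) give $(1-4L)|e(u)|\le4\epsilon+2\lambda_\gamma(t)$. This implies (c). ∎

**Definition B.1.** A path $\gamma:[0,b]\to B_R$ from $x$ is *tight in direction $p$* if $b\le\tau=\tau(x,p)$ and
$$\lambda_\gamma(t)\le A\epsilon\quad(t\le b),\qquad\tau(\gamma(t),p)\le\tau\quad(t<b).$$
Its *type* is $(\tau,s)$. A *tight arc* is the restriction of a tight path to a subinterval. It retains the data $x,p,\Gamma,v_0,\tau,s$ of that path.

By Lemma B.2(c), a tight path satisfies
$$|\gamma(t)-\Gamma(t)|\le5A\epsilon.\tag{7}$$

**Lemma B.3.** Let $\gamma$ be tight in direction $p$, of type $(\tau,s)$.

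(a) The endpoints of any of its arcs of duration $t$ are at least $st/2-4A\epsilon$ apart.

(b) For every point $y$ of $\gamma$ and $0<t\le2\tau$, some maximizer of $p\cdot v$ on $V_t(y)$ has norm at most $2As$.

*Proof.* Consider any path $\xi$ on $[0,t]$, with $t\le2\tau$, from a point $y$ with $|y-x|\le\rho$. Set
$$\beta=tH(V_t(y),p)-p\cdot(\xi(t)-y),\qquad W=\int_0^t|\dot\xi-v_0|,\qquad r=\rho+t|v_0|+W.$$
The path stays within $r$ of $x$, so its velocities lie within $Lr$ of $F(x)$. By (5),
$$\tau|\dot\xi-v_0|\le\epsilon+2Lr+p\cdot(v_0-\dot\xi).$$
Lemma B.1, applied to $u\mapsto y+uv_0$, gives $H(V_t(y),p)\ge p\cdot v_0-2Lr$. Summing the preceding inequality therefore yields $\tau W\le t(\epsilon+4Lr)+\beta$. Since $t\le2\tau$ and $8L\le1/2$, we obtain
$$W\le\frac{2t}\tau(\epsilon+4L\rho)+16Lt|v_0|+\frac{2\beta}\tau.\tag{8}$$

Every arc of $\gamma$ has $\beta\le(A+1)\epsilon\tau$. Otherwise, replacing it by an optimal arc from the same point would produce a lag below $-\epsilon$.

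Apply (8) with $\rho=0$ to the initial arcs of $\gamma$. It follows that $\gamma$ stays within $2\tau|v_0|+3A\epsilon$ of $x$. With this value of $\rho$, (8) gives
$$W\le\tfrac12t|v_0|+A\epsilon t/\tau+2\beta/\tau.$$
For an arc of $\gamma$, the displacement is at least $t|v_0|-W\ge st/2-4A\epsilon$. This proves (a). For an optimal path, $\beta=0$, and the mean velocity has norm at most $\frac32|v_0|+A\epsilon/\tau\le2As$. This proves (b). ∎

### B.3 A library of paths

The next lemma reduces the approximation problem from dimension $d$ to dimension $d-1$.

**Lemma B.4.** Fix a type $(\tau,s)$, a point $z$, a time $0<t\le\tau$, and $\delta\in[\epsilon,1]$. There is a set of
$$\lesssim k^2\,\frac{s\tau}\epsilon\,\delta^{-(d-2)/2}$$
paths from $z$ of duration $t$ with the following property. Suppose $y$ is a nonterminal point of a path of this type that is tight in some direction $p$, and $|y-z|\le\delta$. Then a path $\xi$ in the set satisfies
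$$p\cdot(\xi(t)-z)\ge t\big(H(V_t(y),p)-8\delta\big).\tag{9}$$

*Proof.* For each dyadic $\sigma\in[h,2\tau]$, form the Minkowski sum
$$Z_\sigma=V_t(z)+V_\sigma(z)+B_{3\delta}\subset B_4.$$
Put $\omega=\epsilon/(4\sqrt d\,\tau)$. Consider the hyperplanes that meet $B_{5As}$ and on which one coordinate equals a multiple of $\omega$. There are $\lesssim ks\tau/\epsilon$ of them.

In each nonempty section of $Z_\sigma$ by such a hyperplane, choose $\lesssim\delta^{-(d-2)/2}$ points whose convex hull approximates the section within $\delta$ (Lemma A.3(a)). Write each chosen point as a sum of points of the three summands. By Carathéodory's theorem, its first summand is a convex combination of the mean velocities of $d+1$ paths from $z$. Collect all these paths. Since there are $\lesssim k$ values of $\sigma$, their number is as claimed.

Now let $y,p$ be as in the statement, and put $\tau'=\tau(y,p)\le\tau$. By (4),
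$$Z_\sigma\supset V_t(y)+V_\sigma(y)+B_\delta,\qquad H(Z_\sigma,p)\le H(V_t(y),p)+H(V_\sigma(y),p)+5\delta.$$
We claim that, for some $\sigma$, the set $Z_\sigma\cap B_{5As}$ contains a segment of length $\epsilon/(4\tau)$ on which $p\cdot v\ge H(Z_\sigma,p)-6\delta$.

If $\tau'<1$, then $2\tau'$ fails the condition defining $\tau(y,p)$. So for some $\sigma\in\{h,2\tau'\}$, the $p$-cap of $V_\sigma(y)$ has diameter greater than $\epsilon/(2\tau)$. It therefore contains a segment of length $\epsilon/(4\tau)$ starting at the maximizer from Lemma B.3(b). Translate this segment by the corresponding maximizer in $V_t(y)$.

If $\tau'=1$, then $\tau=1$. Take $\sigma=h$ and any segment of length $\epsilon/4\le\delta$ starting at the sum of the two maximizers. This proves the claim.

Some coordinate changes by at least $\omega$ along the segment, so it meets one of the hyperplanes. One of the chosen points $w$ therefore satisfies $p\cdot w\ge H(Z_\sigma,p)-7\delta$. Support functions add under Minkowski sums, so its first summand $v$ satisfies $p\cdot v\ge H(V_t(z),p)-7\delta$. The same holds for one of its $d+1$ mean velocities, and (4) gives (9). ∎

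**Definition B.2.** A path $\xi$ on $[0,u]$ *matches* a tight arc $\gamma|_{[a,a+u]}$ if:

(M1) $u\,|\xi(0)-\gamma(a)|\le\epsilon\tau$;

(M2) their increments differ by at most $11A\epsilon$ at all times;

(M3) $p\cdot(\xi(u)-\xi(0))\ge p\cdot(\Gamma(a+u)-\Gamma(a))-11\epsilon\tau-A\epsilon u$.

**Lemma B.5.** There is a list of $\lesssim k^6\epsilon^{-(3d-2)/2}$ paths starting in $B_R$, called the *library*, whose entries have a type $(\tau,s)$ and a *level* $i\in\{1,\dots,k\}$. With $t_i=2^i\epsilon\tau$, it has the following properties.

(a) Each entry of level $i$ has duration at most $t_i$ and matches some tight arc of its type.

(b) Every tight arc, of duration $r$ say, splits into at most $3k$ matched arcs and a remainder of duration less than $2\epsilon\tau$. The matching entries have the type of the arc, and their levels satisfy $t_i\le r$.

*Proof.* Fix a type, and put $\delta_i=2^{-i}$. Thus $t_i\delta_i=\epsilon\tau$, $t_k=\tau$, and $\delta_k=\epsilon$.

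*Step 1: Starting points.* Let $\ell_i=st_i/(16\sqrt d)$. Let $\Pi_i$ be the set of points having a coordinate in $\ell_i\mathbb Z$, and let
$$\mathcal W_i=\{x\in B_R:\operatorname{dist}(x,\Pi_i)\le100A\delta_i\}\qquad(1\le i\le k+1).$$
Then $B_R=\mathcal W_1\supset\mathcal W_2\supset\cdots$. For $i\le k$, the set $\mathcal W_i$ has a $\delta_i$-net with $\lesssim k\ell_i^{-1}\delta_i^{-(d-1)}$ points.

At each net point take the paths of Lemma B.4, with $t=t_i$ and $\delta=\delta_i$. The number of these candidates is
$$\lesssim k^3\,\frac{\delta_i^{-(d-1)}}{st_i}\cdot\frac{s\tau}\epsilon\,\delta_i^{-(d-2)/2}=k^3\epsilon^{-2}\delta_i^{-3(d-2)/2}\le k^3\epsilon^{-(3d-2)/2}.$$
There are $\lesssim k^3$ choices of type and level, which gives the required total.

*Step 2: Matching.* Let $\gamma|_{[a,a+t_i]}$ be a tight arc with $y=\gamma(a)\in\mathcal W_i$. Assign to it a candidate $\xi$ that starts within $\delta_i$ of $y$ and satisfies (9).

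Let $\gamma'$ follow $\gamma$ on $[0,a]$ and then the shadow of $\xi$ from $y$. The increments of this shadow and of $\xi$ differ by at most $2L\delta_it_i\le\epsilon\tau$. By (4) and (7),
$$t_iH(V_{t_i}(y),p)\ge p\cdot(\Gamma(a+t_i)-\Gamma(a))-A\epsilon t_i/10.$$
Together with (9), this gives
$$\lambda_{\gamma'}(a+t_i)\le\lambda_\gamma(a)+9\epsilon+\frac{A\epsilon t_i}{10\tau}\le(1.1A+9)\epsilon.$$
Lemma B.2(c) now gives $|\gamma'-\Gamma|\le5A\epsilon$ on $[0,a+t_i]$. Lemma B.2(b) then gives
$$\lambda_{\gamma'}(a+u)\le\lambda_\gamma(a)+10\epsilon+\frac{A\epsilon t_i}{5\tau}\qquad(0\le u\le t_i).$$
The first of these two bounds and (7) yield (M2). The second yields (M3) when $u\ge t_i/2$. Condition (M1) follows from $t_i\delta_i=\epsilon\tau$. So $\xi|_{[0,u]}$ matches $\gamma|_{[a,a+u]}$ for every $u\in[t_i/2,t_i]$. Moreover,
$$|\xi(u)-\gamma(a+u)|\le\delta_i+11A\epsilon\le12A\delta_i.\tag{10}$$

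*Step 3: Endpoints.* Every tight arc of duration $t_i/2$ has a point within $2A\epsilon$ of $\Pi_{i+1}$. If $st_i\le32A\epsilon$, this holds for every point of space. Otherwise Lemma B.3(a) gives a displacement of at least $st_i/8=\sqrt d\,\ell_{i+1}$. The arc then crosses $\Pi_{i+1}$, in steps of length at most $h$.

Discard the candidates that were never assigned. For each remaining $\xi$, apply this observation to the second half of one of its arcs. By (10), there is a time $u_\xi\in[t_i/2,t_i]$ with
$$\operatorname{dist}(\xi(u_\xi),\Pi_{i+1})\le14A\delta_i.$$
Put $\xi|_{[0,u_\xi]}$ in the library. This proves (a).

For *every* arc to which $\xi$ was assigned, (10) places $\gamma(a+u_\xi)$ within $26A\delta_i=52A\delta_{i+1}$ of $\Pi_{i+1}$. Hence $\gamma(a+u_\xi)\in\mathcal W_{i+1}$.

*Step 4: Splitting an arc.* Traverse the arc from its beginning. Let $r$ be the remaining duration, and let $i'$ be the last level used, initially $0$. While $r\ge t_1$, put
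$$j(r)=\max\{j:t_j\le r\},\qquad i=\min\{i'+1,j(r)\}.$$
The current point lies in $\mathcal W_{i'+1}\subset\mathcal W_i$. Steps 2 and 3 therefore remove a matched arc of duration between $t_i/2$ and $t_i$ that ends in $\mathcal W_{i+1}$.

After at most $k$ steps we have $i=j(r)$, and this remains true because $r$ decreases. From then on each level occurs at most twice. So the process stops after at most $3k$ steps, with $r<t_1=2\epsilon\tau$. ∎

### B.4 Encoding the library

An individual library path may be expensive to describe. We describe it through entries of lower level.

**Lemma B.6.** Each $F$ has a code of $\lesssim k^8\epsilon^{-(3d-2)/2}$ bits with the following property. If $G$ has the same code, then for every entry $\xi$ of the library of $F$ there is a $G$-path $\tilde\xi$ of the same duration such that
$$\|\xi-\tilde\xi\|_\infty\le67Ak\epsilon,\qquad|\xi-\tilde\xi|\le2\epsilon^2\ \text{ at both endpoints}.$$

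*Proof.* Let $\xi$ have level $i$. Take a tight arc that it matches, cut this arc into two arcs of duration at most $t_i/2$, and apply Lemma B.5(b) to each. This divides the domain of $\xi$ into at most $6k+2$ intervals.

Each interval either has length less than $2\epsilon$ or comes with an entry $\xi'$ of level below $i$. In the latter case, (M2) shows that the increments of $\xi'$ differ from those of $\xi$ on that interval by at most $33A\epsilon$.

For each entry $\xi$, record:

- its level and the endpoints of these intervals;
- its positions at those times, rounded to within $\epsilon^2$;
- for each interval, the index of $\xi'$ in the library, or a flag marking the interval as short.

These are $\lesssim k$ items of $\lesssim k$ bits each. The code is the concatenation of the records.

If $G$ has the same code, let $\tilde\xi$ be the entry of its library with the same index. The two paths differ by at most $2\epsilon^2$ at every recorded time. Let $\rho_i$ be the largest uniform distance between corresponding entries of level at most $i$, with $\rho_0=0$.

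On a short interval, $|\xi-\tilde\xi|\le2\epsilon^2+2\epsilon$. On any other interval, compare both paths with their lower-level entries. This gives
$$|\xi-\tilde\xi|\le4\epsilon^2+66A\epsilon+\rho_{i-1}.$$
Thus $\rho_i\le\rho_{i-1}+67A\epsilon$, and the claim follows. ∎

### B.5 Inclusions with the same code

Assume from now on that $F$ and $G$ have the same code. We first track an arbitrary $F$-path while controlling the accumulated error in one prescribed direction.

**Lemma B.7.** There is a number $\eta\lesssim k^4\epsilon$ with the following property. Let $\gamma$ be an $F$-path on $[0,T+2]$ starting in $B_D$, let $0\le a<T$, and let $p$ be a unit vector. Then there are $b\in(a,a+2]$ and vectors $v(t)\in G(\gamma(t))$, $a\le t<b$, such that
$$\max_{a\le t\le b}\Big|\int_a^t(\dot\gamma-v)\Big|\le\eta,\qquad p\cdot\int_a^b(\dot\gamma-v)\le\eta(b-a).$$

*Proof. Step 1: A tight path.* First consider a path $\gamma$ on $[0,b]$ that is tight in direction $p$. Split it by Lemma B.5(b).

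On an arc of duration $u$ matched by $\xi$, take for $v$ the point of $G(\gamma)$ nearest to the corresponding velocity of $\tilde\xi$. By (M1), (M2), and Lemma B.6, the arc stays within $78Ak\epsilon+\epsilon\tau/u$ of $\tilde\xi$. Summing over this arc gives
$$\int|v-\dot{\tilde\xi}|\le Ak\epsilon u+\epsilon\tau.$$
Consequently, all partial sums of $\int(\dot\gamma-v)$ on the arc have norm $\lesssim k^2\epsilon$.

The total displacements of $\xi$ and $\tilde\xi$ differ by at most $4\epsilon^2\le4\epsilon\tau$. So (M3) gives, on the same arc,
$$p\cdot\int(\dot\Gamma-v)\le16\epsilon\tau+2Ak\epsilon u.$$
On the remainder, choose $v\in G(\gamma)$ arbitrarily. It contributes at most $2\epsilon\tau$ to either estimate.

Over the whole tight path, the partial sums thus have norm $\lesssim k^3\epsilon$, and
$$p\cdot\int_0^b(\dot\gamma-v)\le49k\epsilon\tau+2Ak\epsilon b-\tau\lambda_\gamma(b).\tag{11}$$

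*Step 2: An arbitrary path.* Start a *stage* at time $a$, with $\tau$, $\Gamma$, and the lag defined from $(\gamma(a),p)$. End it at the first later time at which one of the following occurs:

(i) the elapsed time equals $\tau$;

(ii) the lag is at least $(A-1)\epsilon$;

(iii) the current point $y$ satisfies $\tau(y,p)>\tau$.

The lag changes by at most $h/\tau\le\epsilon$ per step, so the stage is a tight path. If only (iii) occurs, start another stage from the current point, with the same $p$. Otherwise stop, and call the current time $b$.

At each restart $\tau$ at least doubles. There are therefore at most $k+1$ stages. If $\tau_*$ is the value in the last stage, the earlier values sum to at most $\tau_*$. In particular, $b-a\le2$.

Use Step 1 in every stage. All partial sums then have norm $\lesssim k^4\epsilon$. Let $\lambda_*$ be the final lag of the last stage. Summing (11), with Lemma B.2(a) for the earlier stages, gives
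$$p\cdot\int_a^b(\dot\gamma-v)\le99k\epsilon\tau_*-\tau_*\lambda_*+2Ak\epsilon(b-a).$$
In case (ii), the first two terms have nonpositive sum, because $A-1\ge99k$. In case (i), we have $\tau_*\le b-a$, so their sum is at most $100k\epsilon(b-a)$. This proves the lemma. ∎

*Proof of Lemma 5.1.* Let $x\in\mathcal B(F)$. By convexity, its difference quotient on each grid interval $[t,t+h]$ lies within $Lh$ of $F(x(t))$. Lemma B.1 gives an $F$-path $\gamma$ with $\gamma(0)=x(0)$ and $|\gamma-x|\lesssim h$ on the grid. Extend $\gamma$ to $[0,T+2]$.

Let $\mu_t\in\mathbb R^d$, $0<t\le T$, satisfy $\sum_t|\mu_t|\le1$, and put $\mu_t=0$ for $t>T$. Set $q(t)=\sum_{u>t}\mu_u$, so that $|q|\le1$.

Starting at time $0$, apply Lemma B.7 repeatedly until time $T$ is reached. On the interval beginning at $a$, use $p=q(a)/|q(a)|$, or any unit vector if $q(a)=0$. Summation by parts on that interval gives
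$$\int_a^bq\cdot(\dot\gamma-v)=q(a)\cdot\int_a^b(\dot\gamma-v)-\sum_{a<t<b}\mu_t\cdot\int_t^b(\dot\gamma-v)\le\eta(b-a)+2\eta\sum_{a<t<b}|\mu_t|.$$
Add these inequalities. For every $\mu$, we have found a selection $v(t)\in G(\gamma(t))$ with
$$\sum_{0<t\le T}\mu_t\cdot\int_0^t(\dot\gamma-v)=\int_0^Tq\cdot(\dot\gamma-v)\le(T+4)\eta.$$

The left side is affine in each of $\mu$ and $v$. Both range over finite-dimensional compact convex sets. By the minimax theorem, a single selection works for all $\mu$. For this selection,
$$\max_{t\le T}\Big|\int_0^t(\dot\gamma-v)\Big|\le(T+4)\eta.$$

Let $y$ be the piecewise linear interpolation of $x(0)+\int_0^tv$. Then $\|x-y\|_\infty\lesssim k^4\epsilon$. Since $G$ is Lipschitz, also $\operatorname{dist}(\dot y,G(y))\lesssim k^4\epsilon$ almost everywhere. Lemma A.1 supplies a member of $\mathcal B(G)$ within $Ck^4\epsilon$ of $x$.

Exchanging $F$ and $G$ gives $d_H(F,G)\lesssim k^4\epsilon$, as required in Section B.1. ∎
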